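# The cost of nonintrusive approximation in high parameter dimension – application to matrix inverses and log-determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matrices of arbitrary size that depend affinely on $d$ parameters in a cube and stay within relative distance $\rho<1$ of their value at its centre. We study the worst-case cost of approximating, uniformly in the parameters, a scalar output of the inverse or, for symmetric matrices, the log-determinant divided by the size. The accuracy is fixed, $d$ is large, and $m$ is the polynomial degree that this accuracy requires. For the inverse we determine three exponents, up to an additive constant depending only on $\rho$. Deterministic methods need $d^{m}$ solver calls. Methods whose random design is drawn before any value is seen need $d^{2m/3}$ calls. Methods with full access to the matrices need $d^{m/2}$ bits of storage. All three exponents are attained. For the log-determinant the same upper bounds hold, the deterministic exponent is again $m$, and the storage exponent lies between $m/4$ and $m/2$. The solver is assumed to be as precise as required. Offline arithmetic is not counted, and our randomized reconstruction uses an exhaustive search.

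## 1 Introduction

Design, calibration and uncertainty quantification all require the same large linear model to be evaluated at many parameter values. The usual remedy is to build a surrogate in an offline stage and to query it in an online stage. With many parameters, the cost of the offline stage decides whether this is feasible.

Existing methods differ in what they require from the computational code. Projection methods use the matrices. Their convergence is surveyed in [3], and their reduced models can be compressed by random sketching [4]. Other methods work from solutions returned by a black-box solver, such as rational interpolation [5], operator inference [6] and least-squares reduced bases [7]. Dimension-independent uniform rates are known when the parameters have decreasing influence [3]. For the mean-square error on the vertices of the cube, logarithmically many samples suffice to learn a bounded polynomial of fixed degree [8]. These results do not give the cost of a uniform approximation when all the parameters matter equally. The lower bounds of [9] concern a different oracle, namely products with a single matrix.

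Casenave, Akkari, Charles and Rey [1] approximate inverses and log-determinants (log-dets) from their values alone. They expand these quantities in matrix powers and apply empirical interpolation [2] to the monomials in the coefficients. Reproducing $m$ powers takes up to
$$Q_{m,d}=\binom{m+d}{d}\sim \frac{d^m}{m!}$$
solver calls, which confines the method to moderate $m$ and $d$. They also report that intrusive methods perform much better. This raises three questions. Is the count $Q_{m,d}$ necessary? Can another nonintrusive method reduce it? How much is gained by opening the code?

In this work we treat these questions for scalar quantities and the uniform error on a cube, in the worst case over matrices of all sizes. We use the contraction hypothesis of [1], with the matrix at the centre as preconditioner. For fixed accuracy and large $d$, the costs are the following powers of $d$, up to additive constants in the exponents that do not depend on the accuracy.

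| | Output of the inverse | Normalized log-det |
|---|---|---|
| Calls, deterministic (even adaptive) | $m$ | $m$ |
| Calls, random design drawn in advance | $2m/3$ | at most $2m/3$ |
| Stored bits, full access to the matrices | $m/2$ | between $m/4$ and $m/2$ |

For the inverse, the three costs are thus essentially $Q_{m,d}$, $Q_{m,d}^{2/3}$ and $Q_{m,d}^{1/2}$. For methods that are both randomized and adaptive, we only place the exponent between $m/2$ and $2m/3$.

Several tools are borrowed.

- Monte Carlo approximation in the uniform norm and Gaussian lower bounds come from [10, 11, 12].
- Tensor trains come from [13], and their use as random sketches from [14]. Our second-moment formula is of the kind used for random tensor networks [15].
- The iteration in our main lower bound is inspired by the golfing scheme [16] and by the potential of [17].
- Computing with commutators, as we do for the log-det, goes back to [18].

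The main new step is to show that sums of tensor-train sketches of rank $r$ control any given subspace of dimension nearly $r^2/d$.

Section 2 deals with a single power of a parametrized matrix. Section 3 reduces inverses and log-dets to powers. Section 4 states the main results and proves the lower bounds.

## 2 Recovery of powers of parametrized matrices

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the spectral, Frobenius and uniform norms. Positive constants $c,C$ may depend on degrees, accuracies, failure probabilities and $\rho$. They never depend on $d$ or on the matrices.

Let $d\ge2$ and $\mathcal P=[-1,1]^d$. Real square matrices $H_1,\dots,H_d$ of any size $\mathcal N$ are called *admissible* if
$$H(\mu):=\sum_{l=1}^d\mu_lH_l\quad\text{satisfies}\quad\|H(\mu)\|\le1\quad\text{for all }\mu\in\mathcal P. \tag{1}$$
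For $|b|,|b'|\le1$ and $k\ge1$, set
$$p_k(\mu)=\langle b',H(\mu)^kb\rangle=\langle T,\mu^{\otimes k}\rangle=\langle S,\mu^{\otimes k}\rangle,\qquad T_{s_1\dots s_k}=\langle b',H_{s_1}\cdots H_{s_k}b\rangle,$$
where $S$ is the symmetrization of $T$. We also put $p_0=\langle b',b\rangle$.

Fix $\delta\in(0,1)$. By (1), $p_k$ is $k$-Lipschitz for the maximum norm. Hence there is a grid $\mathcal G\subset\mathcal P$, with $\log\#\mathcal G\le Cd$, such that rounding $\mu$ to $\mathcal G$ changes $p_k$ by at most $\delta/2$. It suffices to approximate $p_k$ on $\mathcal G$ within $\delta/2$.

**Lemma 1.** *For each integer $r\ge1$ there is a finite set $\mathcal C_r$ of tensors, depending only on $d,k,r$, such that*
$$\log\#\mathcal C_r\le Cdr^2\log(dr),\qquad \operatorname{dist}(S,\mathcal C_r)^2\le C/r$$
*for every $S$ as above.*

**Proof of Lemma 1.** Averaging $|H(\mu)v|^2$ over the vertices of $\mathcal P$ gives $\sum_l|H_lv|^2\le|v|^2$, and the same holds for the transposes. The unfolding of $T$ with rows $(s_1,\dots,s_j)$ and columns $(s_{j+1},\dots,s_k)$ has entries
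$$\langle H_{s_j}^T\cdots H_{s_1}^Tb',\;H_{s_{j+1}}\cdots H_{s_k}b\rangle .$$
It is therefore a product of two matrices of Frobenius norm at most 1. Its singular values sum to at most 1, so the squares of those of index greater than $r$ sum to at most $1/r$. In particular $|T|\le1$.

By [13, Theorem 2.2], if the $j$-th unfolding of a tensor is within Frobenius distance $e_j$ of a matrix of rank $r$, then the tensor is within $(\sum e_j^2)^{1/2}$ of a tensor train
$$T'_{s_1\dots s_k}=G_1(s_1)\cdots G_k(s_k)$$
whose factors have size at most $r\times r$. Here this gives $|T-T'|^2\le k/r$.

Successive QR factorizations make the first $k-1$ cores orthonormal. All core entries are then bounded by $1+\sqrt k$, and there are at most $kdr^2$ of them. Rounding them with step $cd^{-k}r^{-k}$ changes $T'$ by at most $r^{-1/2}$. Let $\mathcal C_r$ consist of the symmetrizations of all such rounded trains. Symmetrization does not increase the norm, and the claim follows. ∎

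A *probe* is a tensor $\Gamma=x_1\otimes\dots\otimes x_k$, where the $x_i$ are independent uniform vertices of $\mathcal P$. For every tensor $R$ and every $s\ge2$,
$$\mathbb E\,\langle R,\Gamma\rangle\Gamma=R,\qquad \big(\mathbb E|\langle R,\Gamma\rangle|^s\big)^{1/s}\le(s-1)^{k/2}|R|. \tag{2}$$
The inequality is Bonami's [19, Chapter 9]. Suppose that we can measure a value $Y(\Gamma)$ close to $\langle S,\Gamma\rangle$.

**Algorithm 1.**

1. Set $r=\lceil d^{k/3}\rceil$. Draw $N_1+N_2N_3$ independent probes and measure them.
2. Choose $\hat S\in\mathcal C_r$ minimizing $\sum(Y(\Gamma)-\langle\hat S,\Gamma\rangle)^2$ over the first $N_1$ probes.
3. Split the other probes into $N_3$ groups of size $N_2$. For $\mu\in\mathcal G$, average $(Y(\Gamma)-\langle\hat S,\Gamma\rangle)\langle\Gamma,\mu^{\otimes k}\rangle$ over each group.
4. Return $\langle\hat S,\mu^{\otimes k}\rangle$ plus the median of these averages.

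**Proposition 2.** *Let $\gamma\in(0,1)$, and let $Y$ be a fixed function with $|Y(\Gamma)-\langle S,\Gamma\rangle|\le\delta d^{-k}/4$. With $N_1+N_2N_3\le Cd^{2k/3+1}\log d$, Algorithm 1 approximates $p_k$ within $\delta$ on all of $\mathcal P$, with probability at least $1-\gamma$.*

**Proof of Proposition 2.** We analyse Step 2 by the small-ball method [20]. By (2) and the Paley–Zygmund inequality, $\langle R,\Gamma\rangle^2\ge|R|^2/2$ with probability at least $9^{-k}/4$.

Let $|R|_*^2$ be the mean of $\langle R,\Gamma\rangle^2$ over the first $N_1=\lceil Cdr^2\log(dr)\rceil$ probes. Chernoff's inequality and a union bound give, with probability at least $1-\gamma/3$,
$$|S-S'|_*\ge c|S-S'|\quad\text{for all }S'\in\mathcal C_r.$$
Let $S^0\in\mathcal C_r$ be closest to $S$. Markov's inequality gives $|S-S^0|_*^2\le C/r$ with probability at least $1-\gamma/3$. By minimality, $|S-\hat S|_*\le|S-S^0|_*+\delta d^{-k}/2$. On these two events, $R=S-\hat S$ satisfies $|R|^2\le C/r$.

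Now condition on $\hat S$. By (2) and the Cauchy–Schwarz inequality, $\langle R,\Gamma\rangle\langle\Gamma,\mu^{\otimes k}\rangle$ has mean $\langle R,\mu^{\otimes k}\rangle$ and variance at most $9^k|R|^2d^k\le Cd^k/r$. An average of $N_2=\lceil Cd^k/r\rceil$ copies is therefore within $\delta/4$ of its mean with probability at least $3/4$.

The median of $N_3$ such averages fails with probability at most $e^{-N_3/8}$. With $N_3=\lceil Cd\rceil$, it succeeds on all of $\mathcal G$ with probability at least $1-\gamma/3$. Measurement errors move each average by at most $\delta/4$. The total count is $O(dr^2\log(dr)+d^{k+1}/r)$, and our choice of $r$ gives the stated bound. ∎

With access to the matrices, one can split the power in two halves and sketch each of them, in the spirit of [4].

**Proposition 3.** *An approximation of $p_k$ within $\delta$ on $\mathcal P$ can be stored in $Cd^{\lceil k/2\rceil+1}\log d$ bits.*

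**Proof of Proposition 3.** Write $p_k=\langle u,v\rangle$, with $u(\mu)=(H(\mu)^T)^{\lfloor k/2\rfloor}b'$ and $v(\mu)=H(\mu)^{\lceil k/2\rceil}b$. Expanding the powers gives at most $2d^{\lceil k/2\rceil}$ coefficient vectors. These vectors, and the values of $u$ and $v$ on $\mathcal G$, have norm at most 1.

The Johnson–Lindenstrauss lemma [21] provides a matrix with at most $Cd$ rows that preserves all their inner products within $\delta/4$. Store the images of the coefficient vectors. Their entries are bounded by 2, so $C\log d$ bits per entry keep the additional error below $\delta/4$. ∎

## 3 Limits of power algorithms

Fix $\rho\in(0,1)$ and let $A_\mu=I-\rho H(\mu)$, with $H$ admissible.

### 3.1 Outputs of the inverse

Let $\mathcal F^{\rm inv}$ be the set of all functions
$$f(\mu)=\langle b',A_\mu^{-1}b\rangle=\sum_{j\ge0}\rho^jp_j(\mu),\qquad |b|,|b'|\le1.$$
Any affine family with $\|I-A_0^{-1}A_\mu\|\le\rho$ on $\mathcal P$ takes this form after preconditioning by its central value $A_0$. This is the hypothesis of [1] with $\Psi_0=A_0$. Truncating the series at degree $k$ leaves an error of at most
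$$e_k=\frac{\rho^{k+1}}{1-\rho}. \tag{3}$$

### 3.2 Logarithm of the determinant

Let $\mathcal F^{\rm ld}$ be the set of all functions
$$f(\mu)=\frac1{\mathcal N}\log\det A_\mu=-\sum_{j\ge1}\frac{\rho^j}jp_j(\mu),\qquad p_j(\mu)=\frac1{\mathcal N}\operatorname{tr}H(\mu)^j,$$
where the $H_l$ are also symmetric. These $p_j$ have the form studied in Section 2: replace $H$ by $H\otimes I$ and take $b=b'=\mathcal N^{-1/2}\sum_ie_i\otimes e_i$.

An affine symmetric family with spectrum in $[1,\kappa]$ satisfies $A_\mu\preceq\kappa A_{-\mu}$. Congruence by $A_0^{-1/2}$ brings it to the above form with $\rho=(\kappa-1)/(\kappa+1)$, and changes its log-det by a constant.

Define $q\in(0,\rho)$ by $\rho=2q/(1+q^2)$. In terms of the Chebyshev polynomials $\mathsf T_j$,
$$\log(1-\rho t)=-\log(1+q^2)-2\sum_{j\ge1}\frac{q^j}j\mathsf T_j(t),\qquad |t|\le1 .$$
Thus a fixed linear combination of $p_0,\dots,p_k$ approximates $f$ within
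$$e_k=\frac{2q^{k+1}}{(k+1)(1-q)}. \tag{4}$$

### 3.3 Access to the powers through the solver

We model a solver of tolerance $\eta$ as a fixed function $\tilde f$ with $\|\tilde f-f\|_\infty\le\eta$.

**Lemma 4.** *Let $f$ belong to either class, and let $k\ge1$ and $\eta'\in(0,1)$. If $\eta>0$ is small enough, independently of $f$, then:*

1. *$Q_{k,d}$ calls at fixed points give $p_0,\dots,p_k$ within $\eta'$ on $\mathcal P$.*
2. *For a probe $\Gamma$ of order $k$, $2^k(k+1)$ calls at points determined by $\Gamma$ give $\langle S,\Gamma\rangle$ within $\eta'$. Here $\eta=c(\eta')^{k+1}$ suffices.*

**Proof of Lemma 4.** Write $f=\sum a_jp_j$. For $0\le h\le1$ and $x\in\mathcal P$,
$$\tilde f(hx)=\sum_{j\le k}a_jh^jp_j(x)+O(h^{k+1}+\eta).$$
The $a_j$ are nonzero, except for $a_0$ in the log-det case, where $p_0=1$ is known.

For the first claim, interpolate in $x$ on a fixed unisolvent set for degree $k$ and separate the homogeneous parts. Take $h$ small, and then $\eta$ small.

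For the second claim, interpolating $t\mapsto\tilde f(tx)$ at $0,h,\dots,kh$ gives $p_k(x)$ within $C(h+\eta h^{-k})$. Conclude with the polarization formula
$$\langle S,x_1\otimes\dots\otimes x_k\rangle=\frac{k^k}{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\;p_k\Big(\frac1k\sum_i\sigma_ix_i\Big).\qquad∎$$

## 4 Cost of the approximation

Section 4.1 defines the costs and Section 4.2 states the bounds. The proofs are in Section 4.3, and their scope is discussed in Section 4.4.

### 4.1 Setting

Let $\mathcal F$ be one of the two classes and let $\varepsilon>0$. A method *succeeds* on $f$ if it returns a function $\hat f$ with $\|f-\hat f\|_\infty\le\varepsilon$. A nonintrusive method fixes a tolerance $\eta>0$ and must work with every solver of that tolerance. It may process the values in any measurable way. We define three costs.

- $N^{\rm det}$ is the least number of calls with which a deterministic method succeeds on every $f\in\mathcal F$. Each point may depend on the earlier values.
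- $N^{\rm ran}$ is the least number of calls with which a randomized method succeeds on each $f\in\mathcal F$ with probability at least $2/3$. The points may have any joint distribution, but they are drawn before any value is seen.
- $N^{\rm bit}$ is the base-2 logarithm of the least number of uniform balls of radius $\varepsilon$ that cover $\mathcal F$. It measures the storage passed to the online stage when the offline stage has unrestricted access to the matrices.

The design in [1] is also chosen without looking at solver values.

### 4.2 Main results

Let $\beta$ be the least integer with $\rho^\beta\le(1-\rho)/4$. It does not depend on $\varepsilon$ or $d$.

**Theorem 5 (inverse).** *Let $m$ be the largest integer with $\rho^m\ge4\varepsilon$, and assume $m\ge2$. For $\mathcal F^{\rm inv}$ and all $d\ge d_0(\rho,\varepsilon)$,*
$$c\,d^{m}\le N^{\rm det}\le Q_{m+\beta,d}, \tag{5}$$
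$$c\,\frac{d^{(2m-1)/3}}{\log^7d}\le N^{\rm ran}\le C\,d^{\,2(m+\beta)/3+1}\log d, \tag{6}$$
$$c\,d^{\lfloor m/2\rfloor}\le N^{\rm bit}\le C\,d^{\lceil(m+\beta)/2\rceil+1}\log d. \tag{7}$$
*A randomized method that chooses its points adaptively needs at least $c\,d^{\lfloor m/2\rfloor}$ calls. The lower bounds hold even for an exact solver.*

**Theorem 6 (log-det).** *Let $m$ be the largest integer with $q^m/m\ge\varepsilon$, and assume $m\ge4$. For $\mathcal F^{\rm ld}$ and all $d\ge d_0(\rho,\varepsilon)$, the upper bounds in (5)–(7) hold, and*
$$N^{\rm det}\ge c\,d^{m-1},\qquad N^{\rm bit}\ge c\,d^{\lfloor m/4\rfloor}. \tag{8}$$

In particular, for either class, no offline/online method valid for all matrix sizes has storage polynomial in $d$ and $1/\varepsilon$.

### 4.3 Technical proofs

We first establish four intermediate results, and then prove the theorems.

Let $n$ be the largest power of 2 with $mn\le d$, and put $D=n^m$. Split the first $mn$ coordinates of $\mu$ into blocks $x_1,\dots,x_m\in[-1,1]^n$. The other coordinates play no role. In $E=(\mathbb C^n)^{\otimes m}$, define
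$$\xi(\mu)=n^{-m/2}x_1\otimes\dots\otimes x_m,\qquad f_T(\mu)=\rho^m\operatorname{Re}\langle T,\xi(\mu)\rangle,\qquad \mathcal K=\{T\in E:f_T\in\mathcal F^{\rm inv}\}.$$
If $w$ is a uniform vertex of $\mathcal P$ and $y=\xi(w)$, then
$$|y|=1,\qquad \mathbb E\,yy^*=I/D. \tag{9}$$

**Intermediate result 7.** *The set $\mathcal K$ is convex and symmetric. It contains $T$ in each of the following cases.*

1. *$\langle T,\xi(\mu)\rangle=M_1(x_1)\cdots M_m(x_m)$, where each $M_i$ is a complex rectangular matrix, linear in $x_i$, of norm at most 1 on $[-1,1]^n$.*
2. *Some unfolding of $T$ has spectral norm at most 1. This includes the case $|T|\le1$.*

**Proof of Intermediate result 7.** Changing the sign of $b$ gives symmetry. For a convex combination, take the direct sum of the matrices and multiply each pair $b,b'$ by the square root of its weight.

In the first case, place the $M_i$ on the block superdiagonal of $H$. Then $\|H(\mu)\|\le1$, and the upper right entry of $A_\mu^{-1}$ is $\rho^mM_1\cdots M_m$. Identifying complex spaces with real spaces of twice the dimension gives the real part.

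In the second case, build the tensor product on each side of the unfolding with the contractions $v\mapsto v\otimes x_i/\sqrt n$. Absorbing the unfolding into an adjacent factor reduces this to the first case. ∎

We now define random sketches. Fix $r\ge1$ and a *cut* $j\in\{0,\dots,m\}$. All the matrices $W_i$ below are independent, with independent centred circular complex Gaussian entries of variance $1/r$. Take $W_1:\mathbb C^n\to\mathbb C^r$ and $W_i:\mathbb C^r\otimes\mathbb C^n\to\mathbb C^r$ for $2\le i\le j$, and set
$$\Psi_0=1,\qquad \Psi_i=W_i(\Psi_{i-1}\otimes I).$$
Define $\Psi'_j$ independently in the same way on the factors $m,m-1,\dots,j+1$. Put
$$\Phi_j=\Psi_j\otimes\Psi_j',\qquad X_j=\Phi_j^*\Phi_j .$$

For $Z\succeq0$ on $E$ and $J\subset\{1,\dots,m\}$, let $Z_J$ be the partial trace of $Z$ over the factors in $J$, tensored with the identity on those factors. Then $0\preceq Z_J\preceq(\operatorname{tr}Z)I$. Set
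$$\mathcal L_j=\frac1r\sum_{i=1}^jZ_{[1,i]},\qquad \mathcal R_j=\frac1r\sum_{i=j+1}^mZ_{[i,m]}.$$

**Intermediate result 8.** *We have $\mathbb EX_j=I$ and*
$$\mathbb E\,X_jZX_j\preceq Z+\mathcal L_j+\mathcal R_j+2^mr^{-2}(\operatorname{tr}Z)\,I. \tag{10}$$

**Proof of Intermediate result 8.** The first claim follows from $\mathbb EW_i^*W_i=I$.

Let $W:F\to\mathbb C^r$ be one of the Gaussian matrices. Let $O$ be an operator on $F\otimes F'$, and put $O'=(W\otimes I)O(W\otimes I)^*$. Wick's formula gives
$$\mathbb E\|\operatorname{tr}_{\mathbb C^r}O'\|_F^2=\|\operatorname{tr}_FO\|_F^2+\tfrac1r\|O\|_F^2,\qquad \mathbb E\|O'\|_F^2=\|O\|_F^2+\tfrac1r\|\operatorname{tr}_FO\|_F^2 .$$

For an operator $O$ on $E$, expand $\mathbb E|\operatorname{tr}\Phi_jO\Phi_j^*|^2$ with these identities, one matrix at a time, moving outward from the cut. At each step the input factors of a matrix are either all traced out or all kept. A weight $1/r$ appears exactly when their status differs from that of its output. Therefore
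$$\mathbb E|\operatorname{tr}\Phi_jO\Phi_j^*|^2=\sum_Jr^{-\omega(J)}\|\operatorname{tr}_{J^c}O\|_F^2,$$
where $\omega(J)$ counts the changes of value in the sequence
$$1_J(1),\dots,1_J(j),\;0,\;1_J(j+1),\dots,1_J(m).$$

For $O=uv^*$, the left side is $\langle u,\mathbb E[X_jvv^*X_j]u\rangle$, and $\|\operatorname{tr}_{J^c}O\|_F^2=\langle u,(vv^*)_Ju\rangle$. By linearity, $\mathbb EX_jZX_j=\sum_Jr^{-\omega(J)}Z_J$.

Only the empty set has $\omega=0$. The sets with $\omega=1$ are those appearing in $\mathcal L_j$ and $\mathcal R_j$. Every other term is at most $r^{-2}(\operatorname{tr}Z)I$. ∎

The terms $\mathcal L_j$ and $\mathcal R_j$ carry only one factor $1/r$. The next result shows that, at a suitable cut, both are small on a fixed fraction of any subspace of dimension at most $cr^2/n$.

**Intermediate result 9.** *Let $t=\operatorname{tr}Z>0$. Let $P$ be an orthogonal projector of rank $p\ge1$, with $32(m+1)^4np\le r^2$. Then there are a cut $j$ and an orthogonal projector $\Pi$ such that*
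$$\operatorname{tr}(P\Pi)\ge\frac p{2(m+1)},\qquad \Pi(\mathcal L_j+\mathcal R_j)\Pi\preceq\frac{2t}p\,\Pi. \tag{11}$$

**Proof of Intermediate result 9.** Let $L_j$ and $R_j$ be the spectral projectors of $\mathcal L_j$ and $\mathcal R_j$ for the eigenvalues greater than $t/p$. Note that $L_0=R_m=0$.

If $i<i'$, then $\operatorname{tr}(Z_{[1,i]}Z_{[i',m]})=\operatorname{tr}(B^2)\le t^2$, where $B$ is the partial trace of $Z$ over $[1,i]\cup[i',m]$. If $i=i'$, this trace equals $nt^2$. Since $L_j\preceq(p/t)\mathcal L_j$ and $R_j\preceq(p/t)\mathcal R_j$, we get
$$\operatorname{tr}(L_jR_{j'})\le\frac{m^2np^2}{r^2}\qquad\text{for }j'\in\{j-1,j\}.$$

For two orthogonal projectors $L,R$, let $L\vee R$ be the projector onto the sum of their ranges. Expanding the square gives
$$\|L+R-L\vee R\|_F^2=2\operatorname{tr}(LR)+\operatorname{tr}(L\vee R)-\operatorname{tr}L-\operatorname{tr}R\le2\operatorname{tr}(LR).$$
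Since $\|P\|_F=\sqrt p$, it follows that for $j'\in\{j-1,j\}$,
$$\big|\operatorname{tr}P(L_j+R_{j'}-L_j\vee R_{j'})\big|\le\gamma p,\qquad \gamma:=\frac{m\sqrt{2np}}r\le\frac1{4(m+1)}. \tag{12}$$

Taking $j'=j-1$ gives $\operatorname{tr}P(L_j+R_{j-1})\le(1+\gamma)p$. Sum this over $j=1,\dots,m$ and use $L_0=R_m=0$:
$$\sum_{j=0}^m\operatorname{tr}P(L_j+R_j)\le m(1+\gamma)p.$$
Some $j$ therefore satisfies $\operatorname{tr}P(L_j+R_j)\le\frac m{m+1}(1+\gamma)p$. Set $\Pi=I-L_j\vee R_j$. By (12) with $j'=j$,
$$\operatorname{tr}(P\Pi)\ge\Big(\frac1{m+1}-2\gamma\Big)p\ge\frac p{2(m+1)}.$$
The range of $\Pi$ is orthogonal to the ranges of $L_j$ and $R_j$, which gives the second inequality. ∎

Let $V\subset E$ be a subspace, with orthogonal projector $P_V$. For $\Sigma\succ0$, let $Z(\Sigma)$ be the inverse of $P_V\Sigma P_V$ on $V$, extended by zero. Equivalently,
$$\langle z,Z(\Sigma)z\rangle=\max_{v\in V}\big(2\operatorname{Re}\langle z,v\rangle-\langle v,\Sigma v\rangle\big). \tag{13}$$
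In particular, $Z(\Sigma)$ decreases when $\Sigma$ increases.

**Intermediate result 10.** *Let $n\ge2$, $1\le N\le D$ and $32(m+1)^4nN\le r^2$. Let $\Sigma_K$ be $D^{-2}I$ plus the sum of $K=\lceil C\log^3n\rceil$ independent copies of each of $X_0,\dots,X_m$. For every fixed $V$ of dimension at most $N$,*
$$\mathbb E\operatorname{tr}Z(\Sigma_K)\le2N .$$

**Proof of Intermediate result 10.** Fix $\Sigma\succ0$ and put $Z=Z(\Sigma)$, $t=\operatorname{tr}Z$ and $\ell=1+\log N$. We claim that if $t\ge N$, then
$$\mathbb E\operatorname{tr}Z(\Sigma+X_0+\dots+X_m)\le(1-c\ell^{-2})\,t. \tag{14}$$

Let $z_1\ge z_2\ge\cdots$ be the nonzero eigenvalues of $Z$, of which there are at most $N$. Choose $p$ maximizing $pz_p$. Then $z_i\le pz_p/i$ for all $i$, so $pz_p\ge t/\ell$. Let $P$ project onto the first $p$ eigenvectors. Take $j$ and $\Pi$ from Intermediate result 9, and write $X=X_j$.

For any $u$ and $v$, we have $-\langle v,Xv\rangle\le\langle u,Xu\rangle-2\operatorname{Re}\langle Xu,v\rangle$. Hence (13) gives
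$$\langle z,Z(\Sigma+X)z\rangle\le\langle u,Xu\rangle+\langle z-Xu,Z(z-Xu)\rangle .$$
Take $u=\theta\Pi Pz$ with $\theta>0$, sum over an orthonormal basis of vectors $z$, and take expectations:
$$\mathbb E\operatorname{tr}Z(\Sigma+X)\le t-2\theta\operatorname{tr}(PZ\Pi)+\theta^2\Big(p+\operatorname{tr}\big(P\Pi\,\mathbb E[XZX]\,\Pi P\big)\Big).$$

Since $PZ\succeq z_pP$, (11) gives
$$\operatorname{tr}(PZ\Pi)\ge\frac{t}{2(m+1)\ell}.$$
By (10) and (11), the coefficient of $\theta^2$ is at most
$$p+t+2t+2^mtp/r^2\le(4+2^m)t.$$
Optimizing in $\theta$ decreases the trace by at least $ct/\ell^2$. Adding the other $X_i$ can only decrease it further, which proves (14).

Now add the copies in $K$ rounds, and let $t_i$ be the trace after round $i$. The sequence is nonincreasing and $t_0\le ND^2$. By (14),
$$\mathbb E\big[t_K1_{t_K\ge N}\big]\le(1-c\ell^{-2})^KND^2\le N.$$
Hence $\mathbb Et_K\le2N$. ∎

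**Proof of Theorem 5.**

*Upper bounds.* For $k=m+\beta$, (3) gives $e_k\le\rho^{m+1}/4<\varepsilon$. It is therefore enough to approximate $p_0,\dots,p_k$ within some $\delta(\rho,\varepsilon)>0$. The constant $p_0$ costs one call, or $C$ bits. For the other degrees:

- the first part of Lemma 4 gives (5);
- its second part and Proposition 2, with $\gamma=1/(3k)$ for each degree, give (6);
- Proposition 3 gives (7).

*Lower bound in (5).* Run a deterministic method on $f=0$, and let $V$ be the span of the tensors $\xi(\mu)$ at its $N$ points. By (9), some vertex $w$ satisfies $|P_Vy|^2\le N/D$, where $y=\xi(w)$.

The tensor $T=y-P_Vy$ has norm at most 1, so $\pm T\in\mathcal K$. Both functions $\pm f_T$ vanish at all the points used, and the method returns the same approximation for both. But $f_T(w)\ge\rho^m(1-N/D)$. Since $\varepsilon\le\rho^m/4$, this forces $N\ge3D/4$.

*Lower bound in (7).* The vertices whose blocks are rows of a fixed $n\times n$ Hadamard matrix give an orthonormal product basis $\xi(w)$ of $E$. In this basis, let the middle unfolding of $T$ be rectangular diagonal, with $n^{\lfloor m/2\rfloor}$ arbitrary signs. All these tensors lie in $\mathcal K$. The corresponding functions are at mutual distance at least $2\rho^m>2\varepsilon$, so $N^{\rm bit}\ge n^{\lfloor m/2\rfloor}$.

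*Reduction to a test.* Let $w$ be a uniform vertex, $y=\xi(w)$, and $\sigma$ a uniform sign. Let $\Theta$ be a random tensor, independent of both, such that as $d\to\infty$,
$$\mathbb P(\Theta\in\mathcal K)\to1,\qquad \mathbb E|\langle\Theta,y\rangle|^2\to0. \tag{15}$$
Run a randomized method on $f_T$, with $T=(\Theta+\sigma y)/2$. With probability $1-o(1)$, we have $T\in\mathcal K$ and $\sigma f_T(w)>\rho^m/4\ge\varepsilon$. For a successful method, the sign of $\hat f(w)$ therefore equals $\sigma$ with probability at least $2/3-o(1)$. We choose $\Theta$ so that this is impossible.

*Lower bound in (6).* Set
$$r=\lceil n^{(m+1)/3}\rceil,\qquad N=\lfloor n^{(2m-1)/3}\log^{-7}n\rfloor .$$
Then $r\ge n$, and Intermediate result 10 applies for large $d$. Enumerate its $K'=(m+1)K$ sketches as $\Phi^{(1)},\dots,\Phi^{(K')}$. With independent standard complex Gaussian vectors $g_i$, define
$$\Theta=\frac\nu{\sqrt r}\Big(D^{-1}g_0+\sum_{i=1}^{K'}\Phi^{(i)*}g_i\Big),\qquad \nu=\frac{C_0^{-m-1}}{K'+1}.$$
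Here $C_0\ge1$ is an absolute constant such that a Gaussian matrix of size at most $r\times r$, with entries of variance $1/r$, has norm at most $C_0$ except with probability $e^{-r}$ [22, Section 4.4].

We check (15). The form $r^{-1/2}\langle g_i,\Phi^{(i)}\xi(\mu)\rangle$ is a product of $m$ matrices $W(\cdot\otimes x)/\sqrt n$ or their transposes, with a reshaped copy of $\bar g_i/\sqrt r$ at the cut. At a vertex $x$, each factor is a Gaussian matrix of the kind just described.

By a union bound over the vertices and convexity, all the factors have norm at most $C_0$ on the whole cube, except with probability $CK'2^ne^{-r}=o(1)$. Also $|g_0|\le D$ with probability $1-o(1)$. Intermediate result 7 then gives $\Theta\in\mathcal K$. Finally,
$$\mathbb E|\langle\Theta,y\rangle|^2=\nu^2(D^{-2}+K')/r\to0.$$

Suppose that the method uses $N$ points drawn in advance. Condition on its internal randomness, and let $V$ be the span of the tensors $\xi(\mu)$ at these points. The data are a function of $P_V(\Theta+\sigma y)$.

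Given the sketches, $\Theta$ is Gaussian with covariance $\nu^2\Sigma_K/r$. Given $w$ as well, the laws of $P_V(\Theta\pm y)$ have Kullback–Leibler divergence $4r\nu^{-2}\langle y,Z(\Sigma_K)y\rangle$. By (9) and Intermediate result 10, its expectation is at most
$$\frac{8rN}{\nu^2D}\le\frac{CrN\log^6n}{n^m}=O\Big(\frac1{\log n}\Big).$$
By Pinsker's inequality, $\sigma$ can be guessed with probability at most $1/2+o(1)$, even when $w$ and the sketches are known. This contradiction proves (6).

*Adaptive randomized methods.* Take $\Theta$ Gaussian with covariance $\lambda I$, where $\lambda=C_0^{-2}n^{-\lceil m/2\rceil}$. Its middle unfolding has norm at most 1 with probability $1-o(1)$, so (15) holds.

Give the method the complex numbers $\langle\Theta+\sigma y,\xi(\mu)\rangle$, and let $\mathbb P_\sigma$ be the law of the transcript for $\sigma\in\{-1,0,1\}$. Orthonormalize the queried tensors in order. The chain rule gives
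$$\operatorname{KL}(\mathbb P_0\|\mathbb P_{\pm1})=\lambda^{-1}\mathbb E_0|P_Vy|^2 .$$
Under $\mathbb P_0$, the space $V$ is independent of $y$, so the average over $w$ is at most $N/(\lambda D)$. If $N\le\lambda D/72$, the average total variation distance between $\mathbb P_1$ and $\mathbb P_{-1}$ is at most $1/6$. The sign is then guessed with probability at most $7/12<2/3$. Since $\lambda D=C_0^{-2}n^{\lfloor m/2\rfloor}$, the proof is complete. ∎

**Proof of Theorem 6.** For $k=m+\beta$, (4) and $q<\rho$ give $e_k<q^{m+1}/(m+1)<\varepsilon$. The upper bounds follow as before.

*Cyclic matrices.* Let $4\le k\le m$. Let $M_1(x_1),\dots,M_k(x_k)$ be real square matrices of equal size, linear in their arguments and of norm at most 1 on the cube. Let $B(\mu)$ have the block $M_i$ in position $(i,i+1)$ modulo $k$. Then $H=(B+B^T)/2$ is symmetric and admissible.

Suppose that, at some point $w$, all the $M_i$ are orthogonal and their product is $\sigma I$, with $\sigma=\pm1$. Then $B(w)$ is orthogonal, and
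$$(1+q^2)A_w=(I-qB)^T(I-qB),\qquad \det(I-qB)=\det(I-q^kM_1\cdots M_k).$$
Hence
$$f(w)=-\log(1+q^2)+\frac2k\log(1-\sigma q^k)=\alpha_k-\sigma\gamma_k, \tag{16}$$
where $\alpha_k$ does not depend on $\sigma$, and
$$\gamma_k=\frac1k\log\frac{1+q^k}{1-q^k}>\frac{2q^k}k\ge2\varepsilon .$$

*Storage.* Let $t=\lfloor m/4\rfloor$, $k=4t$ and $n=2^h$. Consider the group $G=(\mathbb Z_2^h)^t$, and choose any $\sigma:G\to\{\pm1\}$ with $\sigma(0)=1$. We encode this entire table of signs in one matrix family.

Order $G$ arbitrarily. On $(\mathbb R^2)^{\otimes G}$, let $\mathsf X_g$ and $\mathsf Z_g$ act on the factor $g$ by $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. As in the Jordan–Wigner construction, the matrices
$$U_g=\mathsf X_g\prod_{g'<g,\ \sigma(g+g')=-1}\mathsf Z_{g'}$$
are symmetric and orthogonal, and satisfy $(U_gU_{g'})^2=\sigma(g+g')I$.

On $\mathbb R^G\otimes(\mathbb R^2)^{\otimes G}$, set $U=\sum_ge_ge_g^T\otimes U_g$. Let $\tau_a$ be translation by $a\in G$ on the first factor. Since $\tau_a^2=I$,
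$$(U\tau_a)^4=\sum_ge_ge_g^T\otimes(U_gU_{g+a})^2=\sigma(a)I. \tag{17}$$

Let $F$ be the orthogonal Walsh–Hadamard matrix of order $n$. Let $\Lambda_i(x)$ act as $F\operatorname{diag}(x)F$ on the $i$-th factor of $\mathbb R^G=(\mathbb R^n)^{\otimes t}$. It is linear in $x$ and has norm at most 1 on the cube. When $x$ is the character $((-1)^{a_i\cdot g})_{g\in\mathbb Z_2^h}$, it is the translation by $a_i$ of that factor.

Take for $M_1,\dots,M_k$ four repetitions of the list $U\Lambda_1,\Lambda_2,\dots,\Lambda_t$, each matrix with its own parameter block. For $a=(a_1,\dots,a_t)\in G$, let $w_a$ be a vertex whose blocks are the corresponding characters, repeated four times. By (16) and (17),
$$f(w_a)=\alpha_k-\sigma(a)\gamma_k.$$
We obtain $2^{n^t-1}$ functions at mutual distance greater than $2\varepsilon$. Thus $N^{\rm bit}\ge n^t-1$.

*Deterministic calls.* For $s\in\{1,\dots,n\}^m$, let $f_s^\pm$ come from the cycle of length $m$ with scalar blocks $\pm x_{1,s_1},x_{2,s_2},\dots,x_{m,s_m}$. Put $g_s=(f_s^--f_s^+)/2$. At a vertex $w$, (16) gives
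$$g_s(w)=\gamma_m\chi_s(w),\qquad \chi_s(w)=\prod_iw_{i,s_i}.$$
For $\theta\in[-1,1]^D$, the function
$$F_\theta=\frac1D\sum_s\Big(\frac{f_s^++f_s^-}2+\theta_sg_s\Big)$$
is a convex combination of elements of $\mathcal F^{\rm ld}$. Direct sums realize all rational convex combinations, so $F_\theta$ is a uniform limit of elements of the class. It is therefore a valid solver for elements arbitrarily close to it, and a successful method run on it returns a function within $\varepsilon$ of it.

Suppose that such a method uses $N\le n^{m-1}/10$ calls. Run it on $F_0$, and let $V\subset\mathbb R^D$ be spanned by the vectors $(g_s(\mu))_s$ at the points used.

We use the reweighting lemma of [23]. If $\dim V\le N$ and $\alpha>0$, there is a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $N/\alpha$ of them different from 1, such that the orthogonal projector $P$ onto $\Omega V$ has all its diagonal entries at most $\alpha$.

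Take $\alpha=1/n$. By (2), for a uniform vertex $w$,
$$\mathbb E\sum_s|(P\chi(w))_s|^{2m+2}\le Cn^mn^{-m-1}\to0.$$
For large $d$ we can thus fix $w$ with $\|P\chi(w)\|_\infty\le1/4$. Set
$$\theta=\tfrac45\,\Omega\big(\chi(w)-P\chi(w)\big).$$
Then $\theta\in[-1,1]^D$ and $\theta\perp V$, so the method sees the same values for $F_\theta$ and $F_{-\theta}$.

All the products $\theta_s\chi_s(w)$ are nonnegative, and at least $9D/10$ of them are at least $3/5$. Hence
$$F_\theta(w)-F_{-\theta}(w)\ge2\cdot\tfrac9{10}\cdot\tfrac35\,\gamma_m>2\varepsilon,$$
which is a contradiction. ∎

### 4.4 Comments

**Nonlinearity is needed.** A formula $\hat f=\sum_{l\le N}\lambda_l(\cdot)f(\mu_l)$ as in [1], with nodes and weights independent of $f$, cannot reach (6) even if they are random. The $D$ functions $\rho^m\prod_ix_{i,s_i}$ lie in $\mathcal F^{\rm inv}$ and are orthogonal on the vertices. By Bessel's inequality, at most $16N/15$ of them are within $\rho^m/4$ of a given $N$-dimensional space. Success with probability $2/3$ therefore requires $N\ge5D/8$.

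**The role of noncommutativity.** If the symmetric matrices $H_l$ commute, the normalized log-det is an average of functions $\log(1-\rho\langle v,\mu\rangle)$ with $\sum_l|v_l|\le1$. By Hoeffding's inequality on a grid, $Cd$ sampled terms approximate it uniformly, so $Cd^2\log d$ bits suffice. The growing storage exponent in (8) is due to noncommutativity.

**Positive terms.** In the storage construction, the coefficients of each $M_i$ are partial isometries whose initial projectors sum to $I$, as do their final projectors. Hence $\sum_l|H_l|=I$. In terms of positive and negative parts,
$$A_\mu=\sum_l(1-\rho\mu_l)H_l^++\sum_l(1+\rho\mu_l)H_l^- .$$
The storage bound thus persists for sums of $2d$ positive semidefinite terms with coefficients in $[1-\rho,1+\rho]$.

**Scope.** The lower bounds are worst-case statements for large $d$. They use matrices of size $d^{O(m)}$ for the inverse, and of size exponential in $d^{\lfloor m/4\rfloor}$ for the storage of the log-det. They do not prevent a particular model from being much cheaper, and they concern solvers that return a scalar. Algorithm 1 needs only $C\log d$ correct digits per call, but its second step is an exhaustive search.

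## Conclusion

For scalar outputs of inverses in high parameter dimension, the count $Q_{m,d}$ of [1] has the best possible deterministic exponent, up to an additive constant depending on $\rho$. A random design with nonlinear reconstruction lowers the exponent from $m$ to $2m/3$, and no design drawn in advance does better. Full access to the matrices allows storage with exponent $m/2$, and no less. For the normalized log-det, the deterministic exponent is also $m$, and even intrusive methods need a storage exponent that grows linearly in $m$.

The exact exponent of adaptive randomized methods remains open, as do the exact randomized and storage exponents of the log-det. It is also open whether the exponent $2m/3$ can be reached with an efficient reconstruction.
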